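# Greedy-GQ without a Projection Radius: Finite-time Analysis and Sharp Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy-GQ performs off-policy control by minimizing a nonconvex projected Bellman error $J$. Its variance-reduced version is stated to reach $\mathbb E\|\nabla J\|^2\le\epsilon$ with $\mathcal O(\epsilon^{-2})$ Markovian samples, assuming a known ball that contains a stationary point. We remove this assumption and determine how the complexity depends on the radius. Let $\tau$ be the mixing time, $\lambda$ a lower bound on the eigenvalues of the feature covariance, and $R\in[0,\infty]$ the radius of the initial sublevel set of $J$. Put $\rho_*=1+\min\{R,\epsilon^{-1/2}\}$. In fixed dimension, the minimax sample complexity is

$$\widetilde\Theta\big(\tau(\rho_*^2+\lambda^{-1})/\epsilon\big)\ \text{ for softmax policies},\qquad \widetilde\Theta\big(\tau\rho_*^2(\rho_*^2+\lambda^{-1})/\epsilon\big)\ \text{ for general smooth policies}.$$

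One variance-reduced Gauss–Newton algorithm attains both bounds without projection and without knowing $R$. For bounded $R$, it uses $\widetilde{\mathcal O}(\tau/(\lambda\epsilon))$ samples in every dimension. With no condition on $R$, it uses $\widetilde{\mathcal O}(\epsilon^{-2})$ and $\widetilde{\mathcal O}(\epsilon^{-3})$ samples and policy evaluations, respectively. We also show that a stationary point in a known ball does not suffice for the earlier guarantee: for general smooth policies, samples and policy evaluations together must still number $\Omega(\epsilon^{-3})$.

## 1 Introduction

In off-policy reinforcement learning (RL), an agent improves a target policy using data collected by a different behavior policy. Q-learning can diverge in this setting when the value function is approximated linearly. Greedy-GQ (Maei et al., 2010) addresses the problem by descending the mean squared projected Bellman error (MSPBE) $J$. Since $J$ is nonconvex, finite-time analyses count the samples needed to find an *$\epsilon$-stationary point*, meaning $\|\nabla J(\theta)\|^2\le\epsilon$.

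Wang and Zou (2020) gave the bound $\widetilde{\mathcal O}(\epsilon^{-3})$. Ma, Chen, Zhou and Zou (2021) introduced VR-Greedy-GQ and stated the bound $\mathcal O(\epsilon^{-2})$, which is still the best exponent in the literature known to us. Their algorithm projects onto a ball that is assumed to contain a stationary point, and their constants grow with its radius. The other assumptions supply no such radius. Moreover, the sampling noise grows with $\|\theta\|$, so the radius can affect the exponent itself. This raises the first question.

- *Q1: How many samples are needed if nothing is assumed about the existence or location of stationary points?*

On many instances the sublevel sets of $J$ are bounded, although the learner does not know the bound. This raises the second question.

- *Q2: What is the optimal dependence on the radius, the feature covariance and the mixing time, and can it be attained without knowing the radius?*

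We answer both questions up to logarithmic factors in fixed dimension.

### 1.1 Our Contributions

We give a variance-reduced Gauss–Newton algorithm, GN-Greedy-GQ, and analyze it under the four numbered assumptions of Ma et al. (2021) alone (Theorem 4.5). It returns its last iterate, which is $\epsilon$-stationary with high probability. For softmax policies, its sample complexity depends only logarithmically on the inverse temperature. The table shows the dependence on $\epsilon$, without logarithms.

| Result | Policies | Additional hypothesis | Samples | Policy evaluations |
|---|---|---|---|---|
| Ma et al. (2021), as stated | smooth | stationary point in a known ball | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Theorem 4.5 | smooth | bounded sublevel set, radius unknown | $\epsilon^{-1}$ | $\epsilon^{-3/2}$ |
| Theorem 4.5 | softmax | none | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Theorem 4.5 | smooth | none | $\epsilon^{-3}$ | $\epsilon^{-3}$ |

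We prove lower bounds for all estimators that match these sample complexities jointly in the accuracy, radius, covariance eigenvalue and mixing time (Theorem 4.7).

The exponent in the last row exceeds the one in the first, and we show that the first row cannot hold as stated. Under its hypothesis, exhaustive search needs only $\widetilde{\mathcal O}(\epsilon^{-1})$ samples (Proposition 4.8). In dimension at least $15$, however, every algorithm needs $\Omega(\epsilon^{-3})$ samples or $\Omega(\epsilon^{-3})$ policy evaluations (Theorem 4.9). Thus GN-Greedy-GQ has the optimal total cost under that hypothesis too, without using it.

### 1.2 Related Work

**Greedy-GQ.** Xu and Liang (2021) state an $\mathcal O(\epsilon^{-2})$ bound for a mini-batch version with softmax policies. Wang, Zhou and Zou (2024) state $\widetilde{\mathcal O}(\epsilon^{-2})$ for the single-sample version with smooth policies. By Theorem 4.7, the hidden constant in a bound of the latter kind must depend on more than the constants in the standard assumptions. Our unconditional softmax bound has the same exponent as these results. Its contribution is a constant that is uniform over instances and logarithmic in the inverse temperature, together with a matching lower bound.

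**Variance reduction and Gauss–Newton methods.** We use the recursive estimator of SARAH (Nguyen et al., 2017) with steps of bounded length, as in SPIDER (Fang et al., 2018). Tran-Dinh et al. (2020) and Zhang and Xiao (2022) used such estimators for the residual and Jacobian in Gauss–Newton methods. Ke et al. (2023) applied Gauss–Newton steps to temporal difference learning with target networks. Reusing data through uniform convergence of gradients follows Mei et al. (2018) and Foster et al. (2018).

**Growing noise and lower bounds.** Fazla et al. (2026) prove oracle lower bounds for generic nonconvex optimization when the variance grows with the distance travelled. A related effect appears here, but Theorem 4.7 concerns the MSPBE and allows unlimited computation. Li et al. (2023) prove minimax bounds for linear policy evaluation. Subsampling a trajectory and using slowly mixing chains in lower bounds are standard (see Nagaraj et al., 2020). So is hiding a small bump from an oracle algorithm (Nemirovski and Yudin, 1983).

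## 2 Preliminaries: Policy Optimization and Greedy-GQ

### 2.1 Off-Policy Sampling

Consider a Markov decision process (MDP) with finite state space $\mathcal S$, finite action space $\mathcal A$, discount $\gamma\in(0,1)$ and rewards in $[0,1]$. Rewards in $[0,r_{\max}]$ reduce to this case by rescaling the rewards and $\theta$.

A fixed behavior policy generates one trajectory of transitions $x_t=(s_t,a_t,r_t,s_{t+1})$ from an arbitrary initial state. Expectations over $x=(s,a,r,s')$ refer to the stationary law. Matrix norms are operator norms unless stated otherwise, and $\mathbb B_\rho=\{\theta:\|\theta\|\le\rho\}$.

### 2.2 The MSPBE as a Least Squares Objective

Let $\phi_{s,a}\in\mathbb R^d$ be features and let $\pi_\theta$ be the target policy. Write $\phi_x=\phi_{s,a}$ and

$$\overline V_s(\theta)=\sum_a\pi_\theta(a|s)\phi_{s,a}^\top\theta,\qquad \delta_x(\theta)=r+\gamma\overline V_{s'}(\theta)-\phi_x^\top\theta .$$

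With $C=\mathbb E[\phi_x\phi_x^\top]$ and $b(\theta)=\mathbb E[\delta_x(\theta)\phi_x]$, the MSPBE is

$$J(\theta)=\tfrac12 b(\theta)^\top C^{-1}b(\theta)=\tfrac12\|F(\theta)\|^2,\qquad F(\theta)=C^{-1/2}b(\theta).$$

Thus $\nabla J=F'^\top F$, where $F'$ is the Jacobian of $F$. Greedy-GQ tracks $\omega^*(\theta)=C^{-1}b(\theta)$ on a fast time scale and uses it to estimate $\nabla J$.

The *softmax* policy with inverse temperature $\sigma\ge0$ is $\pi_\theta(a|s)\propto\exp(\sigma\phi_{s,a}^\top\theta)$.

A *sample* is one transition of the trajectory, whether or not it is stored. A *policy evaluation* computes $\pi_\theta(\cdot|s')$ and its gradient at one pair $(\theta,s')$. One evaluation gives

$$Y_x(\theta)=\big(\delta_x(\theta)\phi_x,\ \phi_x\nabla\delta_x(\theta)^\top\big).$$

## 3 Greedy-GQ with Gauss–Newton Steps and Variance Reduction

The algorithm stores every $\ell$-th transition, $z_i=x_{i\ell}$, and collects more data when its iterates move farther from the origin. Given the current data set $\mathcal D=(z_1,\dots,z_N)$, define

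$$\widehat C=\frac1N\sum_{i=1}^N\phi_{z_i}\phi_{z_i}^\top,\qquad \big(\widehat f(\theta),\widehat D(\theta)\big)=\widehat C^{-1/2}\,\frac1N\sum_{i=1}^NY_{z_i}(\theta).$$

The matrix $\widehat C^{-1/2}$ multiplies both components, and a pseudoinverse is used if necessary. For a vector $f$, a matrix $D$ and a step length $\eta$, define the step and its predicted decrease by

$$h(f,D)\in\arg\min_{\|h\|\le\eta}\|f+Dh\|,\qquad W(f,D)=\tfrac12\|f\|^2-\tfrac12\|f+Dh(f,D)\|^2 .$$

Set $\alpha=\sqrt\epsilon/200$. Appendix A specifies $\ell$, and specifies $\eta,N,q,m$ as functions of a working radius $\rho$.

> **Algorithm 1: GN-Greedy-GQ**
>
> **Initialize:** $\theta_0=0$ and $S_0=0$. **For** $t=0,1,\dots$:
>
> 1. Let $\rho$ be the least power of two with $\rho\ge1+\max_{j\le t}\|\theta_j\|$. If $t=0$ or $\rho$ has changed, update $\eta,N,q,m$, extend $\mathcal D$ to $N$ points and recompute $\widehat C$.
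> 2. If $t=0$, or $\rho$ has changed, or the current epoch already has $q$ iterations, open a new epoch and let $(b_t,A_t)$ be the average of $Y_z(\theta_t)$ over $mq$ draws from $\mathcal D$. Otherwise, obtain $(b_t,A_t)$ by adding to $(b_{t-1},A_{t-1})$ the average of $Y_z(\theta_t)-Y_z(\theta_{t-1})$ over $m$ draws. All draws are independent and uniform.
> 3. Set $(f_t,D_t)=\widehat C^{-1/2}(b_t,A_t)$.
> 4. If $W(f_t,D_t)\le38\alpha\eta$ or $S_t>1/\alpha$, stop and **output** $\widehat\theta=\theta_t+h\big(\widehat f(\theta_t),\widehat D(\theta_t)\big)$.
> 5. Set $\theta_{t+1}=\theta_t+h(f_t,D_t)$ and $S_{t+1}=S_t+\eta$.

The vector $D_t^\top f_t=A_t^\top\widehat C^{-1}b_t$ estimates $\nabla J(\theta_t)$, with the fast time scale of Greedy-GQ replaced by a linear solve. Each step is a $d$-dimensional least squares problem over a ball, which we assume is solved exactly. Only the last step evaluates the policy on all of $\mathcal D$.

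## 4 Finite-Time Analysis of GN-Greedy-GQ

We use the four assumptions of Ma et al. (2021).

**Assumption 4.1 (Feature boundedness).** $\|\phi_{s,a}\|\le1$ for all $s,a$.

**Assumption 4.2 (Policy smoothness).** Each map $\theta\mapsto\pi_\theta(a|s)$ is $k_1$-Lipschitz and has a $k_2$-Lipschitz gradient.

**Assumption 4.3 (Problem solvability).** $C\succeq\lambda I$ for some $\lambda>0$.

**Assumption 4.4 (Uniform ergodicity).** From every initial state, the law of $s_\tau$ is within total variation distance $1/4$ of the stationary law.

A geometric mixing bound $\Lambda\varrho^t$ gives Assumption 4.4 for any positive integer $\tau$ with $\Lambda\varrho^\tau\le1/4$. Since $\operatorname{tr}C\le1$, we always have $d\le1/\lambda$. Define

$$R=\sup\{\|\theta\|:J(\theta)\le J(0)\}\in[0,\infty],\qquad \rho_*=1+\min\{R,\epsilon^{-1/2}\}.$$

The algorithm knows the constants in the assumptions, but not $R$.

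Below, $\widetilde{\mathcal O}$ hides absolute constants and logarithmic factors. For general smooth policies it also hides a polynomial in $k=2+|\mathcal A|(2k_1+k_2)$. The upper bounds do not depend on $|\mathcal S|$ or $\gamma$.

**Theorem 4.5 (Finite-time convergence).** *Let Assumptions 4.1–4.4 hold and let $\epsilon,p\in(0,1)$. With probability at least $1-p$, Algorithm 1 outputs a point with $\|\nabla J(\widehat\theta)\|^2\le\epsilon/2$, at the following cost.*

*(a) For general smooth policies, it uses*

$$\widetilde{\mathcal O}\Big(\frac{\tau\rho_*^2\,(d\rho_*^2+\lambda^{-1})}{\epsilon}\Big)\ \text{samples and}\ \ \widetilde{\mathcal O}\Big(\frac{\rho_*^3}{\lambda\epsilon^{3/2}}\Big)\ \text{policy evaluations}.$$

*(b) For softmax policies, it uses*

$$\widetilde{\mathcal O}\Big(\frac{\tau\,(d\rho_*^2+\lambda^{-1})}{\epsilon}\Big)\ \text{samples and}\ \ \widetilde{\mathcal O}\Big(\frac{(1+\sigma)^{3/2}\rho_*}{\lambda\epsilon^{3/2}}\Big)\ \text{policy evaluations}.$$

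*With $\epsilon^{-1/2}$ in place of $\rho_*$, the cost bounds hold on every run.*

**Corollary 4.6 (Sample complexity).** *For a suitable polynomially small $p$, Algorithm 1 achieves $\mathbb E\|\nabla J(\widehat\theta)\|^2\le\epsilon$. It always uses at most $\widetilde{\mathcal O}(\tau(d\epsilon^{-2}+\lambda^{-1}\epsilon^{-1}))$ samples for softmax policies and $\widetilde{\mathcal O}(\tau(d\epsilon^{-3}+\lambda^{-1}\epsilon^{-2}))$ for smooth policies. If $R=\mathcal O(1)$, it uses $\widetilde{\mathcal O}(\tau/(\lambda\epsilon))$ samples with probability at least $1-p$.*

The next theorem shows that these powers of the radius are necessary.

**Theorem 4.7 (Minimax lower bound).** *For each $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. Let $\epsilon,\lambda\in(0,c_\gamma]$, let $\tau\ge4$ be an integer, let $R_0\in[20,\infty]$, and put $\rho_0=\min\{R_0,\epsilon^{-1/2}\}$. Consider the instances with $d=3$, $|\mathcal A|=2$ and $R\le R_0$ that satisfy Assumptions 4.1, 4.3 and 4.4. Suppose an estimator uses $n$ samples and finds an $\epsilon$-stationary point with probability at least $2/3$ on each such instance in a given policy class.*

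*(a) For smooth policies with $k_1=k_2=4$, we have $n\ge c_\gamma\,\tau\rho_0^2(\rho_0^2+\lambda^{-1})/\epsilon$.*

*(b) For the softmax policy with any given $\sigma\ge1$, we have $n\ge c_\gamma\,\tau(\rho_0^2+\lambda^{-1})/\epsilon$.*

Over instances of dimension at most $d$, where $d\ge3$, the upper and lower bounds differ by logarithms and a factor of order at most $\min\{d,\rho_0^2\}$. They therefore match when either the dimension or the radius is bounded. By Markov's inequality, the lower bound also applies to the guarantee $\mathbb E\|\nabla J\|^2\le\epsilon/3$.

Finally, we consider the hypothesis of Ma et al. (2021) that a known ball contains a stationary point.

**Proposition 4.8 (Exhaustive search).** *Let Assumptions 4.1–4.4 hold, and suppose $\mathbb B_{R_0}$ contains a stationary point for a known constant $R_0\ge1$. Then minimizing the norm of the empirical gradient over a ball finds an $\epsilon$-stationary point with probability at least $1-p$ from $\widetilde{\mathcal O}(\tau/(\lambda\epsilon))$ samples.*

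**Theorem 4.9 (Samples versus policy evaluations).** *Fix $\gamma\in(0,1)$ and $d\ge4$. There is $c'=c'(\gamma,d)>0$ such that the following holds for $\epsilon\le c'$ and integers $\tau\ge4$. Suppose an algorithm uses at most $c'\tau\epsilon^{-3}$ samples, and accesses the target policy only through at most $c'\epsilon^{-(d-3)/4}$ evaluations. Then there is an instance on which it fails to output an $\epsilon$-stationary point with probability greater than $1/3$. This instance has an exact stationary point in $\mathbb B_1$, and satisfies Assumptions 4.1–4.4 with $|\mathcal A|=2$, $k_1=k_2=4$ and $\lambda=c'$.*

For $d\ge15$, the total cost is thus $\Omega(\epsilon^{-3})$, and Theorem 4.5(a) attains it up to logarithms.

## 5 Sketch of the Technical Proof

**Step 1: Statistical error.** Let $G$ bound $\|\nabla\delta_x\|$ on $\mathbb B_\rho$, and let $K$ bound its Lipschitz constant. Both grow linearly in $\rho$ for smooth policies and are independent of $\rho$ for softmax. An accurate gradient requires $F$ to accuracy $\alpha/G$ and $F'$ to accuracy $\alpha$. We obtain both, uniformly over the relevant part of $\mathbb B_\rho$, from $\widetilde{\mathcal O}(G^2(d\rho^2+\lambda^{-1})/\alpha^2)$ stored transitions. A self-normalized inequality keeps $d$ and $\lambda^{-1}$ in separate terms.

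**Step 2: Mini-batch error.** The Gauss–Newton model contains the curvature $F'^\top F'$, so it permits steps of length $\eta=\alpha/K$. An error in the residual costs only its square in the descent inequality. The recursive estimator therefore needs residual accuracy only $\sqrt{\alpha\eta}$. For smooth policies and large $\rho$, this is much coarser than $\alpha/G$. One final full-batch step supplies the finer accuracy.

**Step 3: Radius control.** Each step has length at most $\eta$ and lowers $J$ by at least $\alpha\eta$. Hence $J(\theta_t)+\alpha\|\theta_t\|\le J(0)\le1/2$. This inequality replaces the projection.

**Step 4: Lower bounds.** We construct MDPs in which one coordinate must reach order $\rho$ before the gradient becomes small. There, a change $\xi$ in the stationary law changes another residual by order $\xi\rho$. A general smooth policy amplifies the resulting gradient by a further factor $\rho$. Rare states that affect $C$ but not $b$ give the term $\lambda^{-1}$.

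## 6 An Example

The descent inequality in Ma et al. (2021) is applied to the unprojected update. The following example shows why the projection cannot be ignored.

Take one state, reward $1$, $\gamma=0.9$, and two actions with features $1$ and $-1$. The behavior policy plays the first action, and the target policy is softmax with $\sigma=1$. Then

$$J=\tfrac12\delta^2,\qquad \delta(\theta)=1+0.9\,\theta\tanh\theta-\theta .$$

Since $\delta'(0)<0<\delta'(1)$, the ball of radius $5$ contains a stationary point. Also $0<\delta(5)<1$ and $\delta'(5)<0$.

Start VR-Greedy-GQ with projection radius $5$ at $(\theta,\omega)=(5,\delta(5))$. All samples are identical, the update of $\omega$ is zero, and the projection cancels the update of $\theta$. For all step sizes and batch sizes, the algorithm stays at a point with $J'(5)\ne0$.

## 7 Conclusion

We removed the projection radius from the finite-time guarantee for variance-reduced Greedy-GQ, and determined how the sample complexity depends on the size of the sublevel set. The optimal exponent of $1/\epsilon$ ranges from $1$ to $2$ for softmax policies and from $1$ to $3$ for general smooth policies.

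A gap of up to $\min\{d,\rho_*^2\}$ remains when both dimension and radius are large. Our algorithm also stores its data and uses $d\times d$ matrices, whereas Greedy-GQ uses vector updates. The hard instances use a deterministic behavior policy, which the assumptions allow. We have not studied stronger coverage conditions.

# Appendix

## A List of Constants

For $\rho\ge1$, define:

- for general smooth policies, $G_\rho=K_\rho=k\rho$, where $k=2+|\mathcal A|(2k_1+k_2)$;
- for softmax policies, $G_\rho=2+2\log|\mathcal A|$ and $K_\rho=(1+4\sigma)G_\rho$.

In both cases $1\le G_\rho\le K_\rho$, and both are nondecreasing in $\rho$. We omit the subscript when the radius is clear.

Recall that $\alpha=\sqrt\epsilon/200$. Let $\bar\rho$ be the least power of two that is at least $2+1/\alpha$, so that $\bar\rho\le3/\alpha$. Put $L=\log\big(dK_{\bar\rho}/(\lambda\alpha p)\big)$. For a sufficiently large absolute constant $c$, the parameters at radius $\rho$ are

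$$\eta=\frac\alpha K,\qquad N_\rho=\Big\lceil\frac{cLG^2(d\rho^2+\lambda^{-1})}{\alpha^2}\Big\rceil,\qquad q=\Big\lceil\frac1\alpha\sqrt{\frac{\rho^2K}G+G}\Big\rceil,\qquad m=\Big\lceil\frac{cLGq}\lambda\Big\rceil .$$

The spacing is $\ell=1+\tau\lceil\log_2(3N_{\bar\rho}/p)\rceil=\mathcal O(\tau L)$.

On every run, $\|\theta_t\|\le S_t\le1+1/\alpha$, and hence $\rho\le\bar\rho$. Every step from $\theta_t$ stays in $\mathbb B_\rho$, because $\eta\le1$. At most $1/(\alpha\eta)+2\le2K_\rho/\alpha^2$ iterations use a given radius $\rho$. Likewise, there are at most $2K_{\bar\rho}/\alpha^2$ iterations in total.

## B Proof of Theorem 4.5

By Lemma E.1, we may treat the stored transitions as independent stationary samples, at a cost of $p/3$ in probability. We work on the events of Lemmas E.2 and E.3, which cost a further $2p/3$.

Multiplying both $f$ and $D$ on the left by an orthogonal matrix changes neither the step problem nor $W(f,D)$. At each radius we may therefore multiply all estimates by the matrix $U$ of Lemma E.2. Write $\widehat f=\widehat f(\theta_t)$ and $\widehat D=\widehat D(\theta_t)$. Whenever $\|F(\theta_t)\|\le1$, we have

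$$\|\widehat f-F(\theta_t)\|\le\frac\alpha G,\quad \|\widehat D-F'(\theta_t)\|\le\alpha,\quad \|f_t-\widehat f\|\le\sqrt{\alpha\eta},\quad \|D_t-\widehat D\|\le\alpha. \tag{1}$$

Together with Lemma F.1, this gives $\|\widehat f\|,\|f_t\|\le2$ and $\|\widehat D\|,\|D_t\|\le2G$.

**Bounding the iterates.** We prove by induction that

$$J(\theta_t)+\alpha S_t\le J(0)\le\tfrac12. \tag{2}$$

The case $t=0$ follows from Lemma F.1. Suppose (2) holds at time $t$. Then $\|F(\theta_t)\|\le1$, so (1) holds. If the algorithm continues, put $h=h(f_t,D_t)$ and $z=F(\theta_t+h)-F(\theta_t)-D_th$. By (1) and Lemma F.1,

$$\|z\|\le2\alpha\eta+K\eta^2/2\le3\alpha\eta .$$

Lemma E.4(b), applied to $(f_t,D_t)$ with $\tilde f=F(\theta_t)$, gives

$$J(\theta_t)-J(\theta_{t+1})\ge\tfrac12W(f_t,D_t)-18\alpha\eta>\alpha\eta .$$

This proves (2). In particular, $S_t\le1/(2\alpha)$ and $\|\theta_t\|\le\min\{R,100\epsilon^{-1/2}\}$. Every working radius is therefore at most $200\rho_*$, and the algorithm stops because $W(f_t,D_t)\le38\alpha\eta$.

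**Bounding the final gradient.** Let $t$ be the last iteration and put $\widehat h=h(\widehat f,\widehat D)$. Apply Lemma E.4(b) to $(\widehat f,\widehat D)$ with $\tilde f=f_t$ and $z=(D_t-\widehat D)\widehat h$. Since $\|\widehat h\|\le\eta$,

$$38\alpha\eta\ge W(f_t,D_t)\ge\tfrac12\|f_t\|^2-\tfrac12\|f_t+D_t\widehat h\|^2\ge\tfrac12W(\widehat f,\widehat D)-18\alpha\eta .$$

Thus $W(\widehat f,\widehat D)\le112\alpha\eta$. Put $y=\widehat f+\widehat D\widehat h$. Lemma E.4(a) gives $\|\widehat D^\top y\|\le112\alpha$, and optimality of $\widehat h$ gives $\|y\|\le\|\widehat f\|\le2$. By (1), Lemma F.1 and $K\ge G$,

$$\|F(\widehat\theta)-y\|\le\frac\alpha G+\alpha\eta+\frac{K\eta^2}2\le\frac{2\alpha}G,\qquad \|F'(\widehat\theta)-\widehat D\|\le\alpha+K\eta=2\alpha .$$

Therefore

$$\|\nabla J(\widehat\theta)\|\le\|F'(\widehat\theta)\|\,\|F(\widehat\theta)-y\|+\|F'(\widehat\theta)-\widehat D\|\,\|y\|+\|\widehat D^\top y\|\le118\alpha .$$

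Finally, $(118\alpha)^2\le\epsilon/2$.

**Deriving the cost.** If the last working radius is $\rho$, the algorithm reads $\ell N_\rho+1$ transitions. Substituting $G_\rho$ and $\rho\le200\rho_*$ gives both sample bounds.

At radius $\rho$ there are at most $T=2K/\alpha^2$ iterations. They use at most $(T/q+1)mq+2mT$ evaluations. Since $\rho\le3/\alpha$, we have $q=\mathcal O(T)$, so this number is

$$\mathcal O(mT)=\mathcal O\Big(\frac{LK\sqrt{\rho^2KG+G^3}}{\lambda\alpha^3}\Big).$$

It is $\widetilde{\mathcal O}(\rho^3/(\lambda\alpha^3))$ in case (a) and $\widetilde{\mathcal O}((1+\sigma)^{3/2}\rho/(\lambda\alpha^3))$ in case (b). There are $\mathcal O(L)$ radii.

The last step uses $N_\rho$ evaluations. Since $d\le1/\lambda$ and $\rho\le3/\alpha$, we have $N_\rho=\mathcal O(LG^2\rho/(\lambda\alpha^3))$, which satisfies the same bounds.

The bounds for every run follow from $\rho\le\bar\rho\le600\epsilon^{-1/2}$. ∎

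## C Proofs of Corollary 4.6 and Proposition 4.8

**Corollary 4.6.** The output always lies in $\mathbb B_{\bar\rho}$, where $\|\nabla J\|\le3\bar\rho G_{\bar\rho}$ by Lemma F.1. Take $p=\epsilon/(18\bar\rho^2G_{\bar\rho}^2)$. The failure event then contributes at most $\epsilon/2$ to the expectation. The sample bounds follow from Theorem 4.5 and $d\le1/\lambda$. ∎

**Proposition 4.8.** Let $\rho$ be the power of two in $[R_0,2R_0)$. Use the constants of Appendix A with $\epsilon/\rho^2$ in place of $\epsilon$. Then $\alpha=\sqrt\epsilon/(200\rho)$ and $\rho\le\bar\rho$. Store $N_\rho$ transitions.

By Lemmas E.1, E.2 and F.1, with probability at least $1-p$, every $\theta\in\mathbb B_\rho$ satisfies $\|\widehat f(\theta)\|\le6\rho$ and

$$\|\widehat D(\theta)^\top\widehat f(\theta)-\nabla J(\theta)\|\le G\cdot\frac{3\rho\alpha}G+\alpha\cdot6\rho=9\rho\alpha .$$

Since $\nabla J$ vanishes somewhere in $\mathbb B_\rho$, a minimizer of $\|\widehat D^\top\widehat f\|$ on this ball has $\|\nabla J\|\le18\rho\alpha\le\sqrt\epsilon$. ∎

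## D Proofs of the Lower Bounds

The notation in this appendix is local. Subscripts on $\theta$ denote coordinates, and $e_i$ is the $i$-th unit vector. Put $\beta=\gamma(1-2/\tau)\in[\gamma/2,\gamma]$ and $a=\gamma/16$.

### D.1 Building blocks

An *atom* $j$ of weight $\nu_j$ consists of two states $(j,\varsigma)$, $\varsigma=\pm1$. Let $\nu$ give each of them probability $\nu_j/2$. Under either action, the chain stays in place with probability $1-2/\tau$ and otherwise draws a state from $\nu$. Its stationary law is $\nu$, and Assumption 4.4 holds because $(1-2/\tau)^\tau<1/4$.

The behavior policy always plays action $1$. At state $(j,\varsigma)$, the reward is $\frac12+\varsigma y_j$, and the two actions have features

$$\varsigma u_j\qquad\text{and}\qquad\varsigma u_j+2w_{j,\varsigma}.$$

We will always have $|y_j|\le a$, $\|u_j\|\le a$ and $\|w_{j,\varsigma}\|\le3/8$. Hence rewards lie in $[0,1]$ and features have norm at most $1$.

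Let $\Delta_s(\theta)=\pi_\theta(2|s)-\pi_\theta(1|s)$. Then $\overline V_{(j,\varsigma)}(\theta)=\varsigma u_j^\top\theta+(1+\Delta_{j,\varsigma})w_{j,\varsigma}^\top\theta$. Since $\mathbb E\phi_x=0$, redrawing the state contributes nothing to $\mathbb E[\phi_x\overline V_{s'}]$. It follows that

$$C=\sum_j\nu_ju_ju_j^\top,\qquad b(\theta)=\sum_j\nu_ju_jH_j(\theta),$$

where

$$H_j(\theta)=y_j-(1-\beta)u_j^\top\theta+\frac\beta2\sum_{\varsigma=\pm1}\varsigma\,(1+\Delta_{j,\varsigma}(\theta))\,w_{j,\varsigma}^\top\theta .$$

Unless stated otherwise, the target policy is softmax, so $\Delta_s=\tanh(\sigma w_s^\top\theta)$. We use two blocks.

**Linear atom.** Given $\|v\|\le2a$, take $w_{j,\pm}=\pm(v+(1-\beta)u_j)/\beta$. These vectors have norm at most $3a/\beta\le3/8$. The hyperbolic tangents cancel for every $\sigma$, leaving $H_j=y_j+v^\top\theta$.

**Pair.** Take two atoms with the same weight and the same vector $u$. The first has $y_j=0$, $w_{j,+}=(2a/\beta)e_i$ and $w_{j,-}=0$. The second is linear, with constant term $y$ and $v=(1-\beta)u-ae_i$. Their functions $H$ sum to

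$$y+a\theta_i\Delta(\theta),$$

where $\Delta$ belongs to the positive state of the first atom. Under softmax, $\Delta=\tanh(\sigma'\theta_i)$ with $\sigma'=2a\sigma/\beta\ge\sigma/8$. For a general smooth policy, we may prescribe $\Delta$ at this state.

### D.2 The family of instances

The parameters are $\rho\ge2$, $\vartheta\in(0,1]$, $\xi,\zeta\in[0,1)$, $g\in\{0,1\}$ and a function $\chi$ with values in $[0,1]$. We take $\chi\equiv0$ except in Section D.4. Use the following blocks.

| Block | $u$ | Weight of each atom | $H$ (for a pair, the sum) |
|---|---|---|---|
| two linear atoms | $a\sqrt\vartheta\,e_1$ | $(1\pm\xi)/16$ | $a(\theta_1\pm\theta_2)/2$ |
| pair (*) | $a\sqrt\vartheta\,e_1$ | $1/16$ | $a\theta_2\tanh\theta_1\tanh\theta_2$ |
| linear atom | $a\sqrt\vartheta\,e_2$ | $1/16$ | $a(1-\theta_2/\rho)$ |
| pair (*) | $a\sqrt\vartheta\,e_2$ | $1/16$ | $a\theta_2\chi(\theta)/\rho$ |
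| pair | $a\sqrt\vartheta\,e_3$ | $1/16$ | $a(1+\theta_3\tanh(\sigma'\theta_3))$ |
| two linear atoms | $a(e_1\pm e_3)/\sqrt2$ | $\vartheta(1\pm\zeta)/16$ | $0$ |
| linear atoms, $4\le i\le d$ | $ae_i$ | $1/(16(d-3))$ | $0$ |

The remaining weight, which is at least $1/4$, goes to an atom with zero features. The trajectory starts at a fixed state of that atom.

For $g=0$, replace each pair marked (*) by two linear atoms with $H=0$, keeping $u$ and the weights. The policy is then softmax at every state, with any $\sigma\ge1$.

For $g=1$, keep the table and take $\sigma=1$. The marked pairs use $\Delta=\tanh\theta_1\tanh\theta_2$ and $\Delta=\chi/\rho$. When $\chi\equiv0$, Assumption 4.2 holds with $k_1=k_2=4$, because $\tanh$ and its first two derivatives are bounded by $1$.

On the first three coordinates,

$$C=\frac{a^2\vartheta}{16}\begin{pmatrix}5&0&\zeta\\0&3&0\\\zeta&0&3\end{pmatrix},\qquad b=\frac{a^2\sqrt\vartheta}{16}\begin{pmatrix}B_1\\B_2\\B_3\end{pmatrix},$$

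where

$$B_1=\theta_1+\xi\theta_2+g\theta_2\tanh\theta_2\tanh\theta_1,\qquad B_2=1-\frac{(1-\chi)\theta_2}\rho,\qquad B_3=1+\theta_3\tanh(\sigma'\theta_3)\ge1 .$$

This block of $C$ has least eigenvalue at least $a^2\vartheta/8$. On any further coordinates, $b$ vanishes and $C$ is a separate diagonal block with entries $a^2/(16(d-3))$. Completing the square gives

$$J=\frac{a^2}{32}\Big(\kappa X^2+\frac{B_2^2+B_3^2}3\Big),\qquad X=B_1-\frac{\zeta B_3}3,\qquad \kappa=\frac1{5-\zeta^2/3}\in\Big[\frac15,\frac14\Big]. \tag{3}$$

Define

$$\bar\alpha=\frac{16\sqrt\epsilon}{a^2},\qquad M_0=1+\frac{g\rho}4,\qquad \xi_1=\frac{32\bar\alpha}{\rho M_0},\qquad \zeta_1=\frac{32\bar\alpha}{M_0}.$$

**Lemma D.1.** *Let $\chi\equiv0$ and $2\le\rho\le1/(18\bar\alpha)$. Then $\xi_1,\zeta_1<1$. An $\epsilon$-stationary point for $(\xi,\zeta)=(0,0)$ is not $\epsilon$-stationary for $(\xi_1,0)$ or for $(0,\zeta_1)$. If $d=3$, all three instances have $R\le10\rho$.*

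*Proof.* The hypothesis gives $\bar\alpha\le1/36$, so $\xi_1,\zeta_1<1$. The derivative

$$M=\partial_1B_1=1+g\theta_2\tanh\theta_2\operatorname{sech}^2\theta_1\ge1$$

is the same in all three instances. By (3), every $\epsilon$-stationary point satisfies

$$\kappa|X|M\le\bar\alpha,\qquad \Big|\kappa X\,\partial_2B_1-\frac{B_2}{3\rho}\Big|\le\bar\alpha. \tag{4}$$

Suppose $\theta$ is $\epsilon$-stationary for $(0,0)$. In this instance $|\partial_2B_1|\le2$, so (4) gives $|B_2|\le9\rho\bar\alpha\le1/2$. Hence $\theta_2\ge\rho/2\ge1$. The two terms of $X=B_1$ have the same sign, so $|\theta_1|\le|X|\le5\bar\alpha<1/7$. Consequently,

$$M\ge1+g\,\tfrac\rho2\tanh(1)\operatorname{sech}^2(1/7)\ge M_0 .$$

If $\theta$ were also $\epsilon$-stationary for another of the instances, then by (4) the two values of $X$ would differ by at most $10\bar\alpha/M_0$. For $(\xi_1,0)$ they differ by $\xi_1\theta_2\ge16\bar\alpha/M_0$. For $(0,\zeta_1)$ they differ by $\zeta_1B_3/3\ge32\bar\alpha/(3M_0)$. Both cases are impossible.

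Finally, $J(\theta)\le J(0)$ implies $\kappa X^2+(B_2^2+B_3^2)/3<1$. Thus $|X|\le3$, $|B_2|\le2$ and $B_3\le2$. This gives $|\theta_2|\le3\rho$ and, since $\sigma'\ge1/8$, also $|\theta_3|\le4$. Moreover $|\theta_1|\le|B_1-\xi\theta_2|\le4+3\rho$. For $d=3$ we obtain $\|\theta\|\le8+6\rho\le10\rho$. ∎

**Lemma D.2.** *Let $\mathbb P_{\xi,\zeta}$ be the law of the first $n$ transitions. Then*

$$d_{\rm TV}(\mathbb P_{\xi,\zeta},\mathbb P_{0,0})^2\le\frac{n(\xi^2+\vartheta\zeta^2)}{8\tau}.$$

*Proof.* Only $\nu$ depends on $(\xi,\zeta)$. Its Kullback–Leibler divergence from the unperturbed law is at most the chi-square divergence, which equals $(\xi^2+\vartheta\zeta^2)/8$. By joint convexity, the divergence of one transition from any state is at most $2/\tau$ times this value. The chain rule and Pinsker's inequality give the claim. ∎

### D.3 Proof of Theorem 4.7

Take $d=3$, $\vartheta=8\lambda/a^2$ and $\rho=\min\{R_0/10,\,1/(18\bar\alpha)\}$. If $c_\gamma$ is small enough, then $\vartheta\le1$ and $\rho\ge2$. By Lemma D.1, all three instances belong to the class in the theorem.

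The success event for $(0,0)$ is disjoint from the success event for either perturbation. An estimator that succeeds with probability $2/3$ on each instance therefore forces both total variation distances to be at least $1/3$. By Lemma D.2,

$$n\ge\frac{8\tau}9\max\Big\{\frac1{\xi_1^2},\frac1{\vartheta\zeta_1^2}\Big\}=\frac{8\tau M_0^2}{9(32\bar\alpha)^2}\max\Big\{\rho^2,\frac{a^2}{8\lambda}\Big\}.$$

Here $\rho$ is at least a constant depending on $\gamma$ times $\rho_0$. Taking $g=1$ gives $M_0\ge\rho/4$ and proves (a). Taking $g=0$ gives $M_0=1$ and proves (b). ∎

### D.4 Proof of Theorem 4.9

Take $g=1$, $\vartheta=1$, $\zeta=0$, $\rho=1/(18\bar\alpha)$ and $\xi\in\{0,\xi_1\}$. For small $c'$, we have $\rho\ge2$ and $C\succeq c'I$. Write $\theta_{>3}=(\theta_4,\dots,\theta_d)$. Draw $v^\circ$ uniformly from the unit ball of $\mathbb R^{d-3}$ and set

$$\chi(\theta)=\big(\max\{0,\,1-\rho\|\theta_{>3}-v^\circ\|^2\}\big)^2 .$$

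The gradient of $\chi/\rho$ is continuous and has norm at most $4/\sqrt\rho$. Inside the support, its Hessian has eigenvalues in $[-4,8]$. Hence the probabilities $(1\pm\chi/\rho)/2$ satisfy Assumption 4.2 with $k_1=k_2=4$.

At $\theta^\circ=(0,0,0,v^\circ)$ we have $X=0$ and $\nabla B_2=\nabla B_3=0$. By (3), $\theta^\circ\in\mathbb B_1$ is a stationary point.

First run the algorithm on the two instances with $\chi\equiv0$. Since $\xi_1^2=\mathcal O_\gamma(\epsilon^3)$, Lemma D.2 bounds the total variation distance between the two trajectory laws by $1/10$ for small $c'$. By Lemma D.1, the success probability is at most $11/20$ for one of the two values of $\xi$. Fix that value.

In this run, the at most $Q=c'\epsilon^{-(d-3)/4}$ query points and the output are independent of $v^\circ$. The probability that any of them satisfies $\|\theta_{>3}-v^\circ\|\le\rho^{-1/2}$ is at most

$$(Q+1)\rho^{-(d-3)/2}\le1/20,$$

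again for small $c'$.

The trajectory law does not depend on $\chi$. Use the same trajectory and internal randomness on the instance with the bump. Outside the event just bounded, the two runs coincide, and so do the two gradients of $J$ at the output. The success probability averaged over $v^\circ$ is therefore at most $3/5$. Some $v^\circ$ gives the required instance. ∎

## E Technical Lemmas

**Bounding the Markovian dependence.**

**Lemma E.1.** *The joint law of $z_1,\dots,z_{N_{\bar\rho}}$ is within total variation distance $p/3$ of the law of independent stationary transitions.*

*Proof.* Assumption 4.4 implies that the distance to stationarity after $j\tau$ steps is at most $2^{-j}$ (Levin and Peres, 2017, Section 4.5). The first state of $z_i$ occurs $\ell-1$ steps after the last state of $x_{(i-1)\ell}$. So the law of $z_i$ given $z_1,\dots,z_{i-1}$ is within $p/(3N_{\bar\rho})$ of the stationary law. Couple the transitions successively and sum the errors. ∎

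In the next two lemmas, the $z_i$ are independent and stationary.

**Bounding the statistical error.**

**Lemma E.2.** *With probability at least $1-p/3$, the following holds for every power of two $\rho\in[1,\bar\rho]$, with $N=N_\rho$. We have $\widehat C\succeq C/2$, and there is an orthogonal matrix $U$ such that, for all $\theta\in\mathbb B_\rho$,*

$$\|U\widehat f(\theta)-F(\theta)\|\le\frac\alpha G\max\{1,\|F(\theta)\|\},\qquad \|U\widehat D(\theta)-F'(\theta)\|\le\alpha .$$

*Proof.* Let $\psi=C^{-1/2}\phi_x$, so that $\mathbb E\psi\psi^\top=I$ and $\|\psi\|^2\le1/\lambda$. Write $\mathbb E_N$ for the sample mean and put $\Sigma=\mathbb E_N\psi\psi^\top$. By Lemma F.2(a),

$$\|\Sigma-I\|\le\frac\alpha{8G} \tag{5}$$

except with probability $2de^{-cL/192}$. This implies $\widehat C\succeq C/2$.

Fix a unit vector $u$ and a function $y(x)$ with $|y|\le B$. Put $Z=(u^\top\psi)y$, so that $\mathbb EZ^2\le B^2$. If $\|\Sigma\|\le2$, then $\sum_iZ_i^2\le2NB^2$, and hence

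$$\sum_i(Z_i-\mathbb EZ)^2+N\operatorname{Var}Z\le7NB^2 .$$

Lemma F.2(b) gives

$$\mathbb P\big(|(\mathbb E_N-\mathbb E)Z|\ge w,\ \|\Sigma\|\le2\big)\le2\exp\Big(-\frac{Nw^2}{14B^2}\Big). \tag{6}$$

Let $u,v$ range over a $1/4$-net of the unit sphere, and let $\theta$ range over a net of $\mathbb B_\rho$ with mesh $\alpha\sqrt\lambda/(16K^2)$. The nets can be chosen so that there are $e^{\mathcal O(dL)}$ triples. Apply (6) with

$$(y,B,w)=\Big(\delta_x(\theta),\,3\rho,\,\frac\alpha{16G}\Big)\qquad\text{and}\qquad(y,B,w)=\Big(v^\top\nabla\delta_x(\theta),\,G,\,\frac\alpha{16}\Big).$$

In both cases $Nw^2/B^2$ is at least an absolute constant times $cdL$. For large $c$, a union bound over these events, the failure of (5) and the $\mathcal O(L)$ radii gives total failure probability at most $p/3$.

Passing from the sphere net to norms costs a factor of at most $2$. The maps $(\mathbb E_N-\mathbb E)\psi\delta_x(\theta)$ and $(\mathbb E_N-\mathbb E)\psi\nabla\delta_x(\theta)^\top$ are Lipschitz in $\theta$, with constants $2G/\sqrt\lambda$ and $2K/\sqrt\lambda$. So, throughout $\mathbb B_\rho$,

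$$\|\mathbb E_N\psi\delta_x-F\|\le\frac\alpha{4G},\qquad \|\mathbb E_N\psi\nabla\delta_x^\top-F'\|\le\frac\alpha4 .$$

Set $U=\Sigma^{-1/2}C^{-1/2}\widehat C^{1/2}$. Then $UU^\top=I$, and

$$U\widehat f=\Sigma^{-1/2}\,\mathbb E_N\psi\delta_x,\qquad U\widehat D=\Sigma^{-1/2}\,\mathbb E_N\psi\nabla\delta_x^\top .$$

By (5), $\|\Sigma^{-1/2}\|\le2$ and $\|\Sigma^{-1/2}-I\|\le\alpha/(8G)$. Using $\|F'\|\le G$, we conclude that

$$\|U\widehat f-F\|\le\frac\alpha{2G}+\frac{\alpha\|F\|}{8G},\qquad \|U\widehat D-F'\|\le\frac\alpha2+\frac\alpha8 .\qquad∎$$

**Bounding the recursive estimator.**

**Lemma E.3.** *Condition on any data in the event of Lemma E.2. With probability at least $1-p/3$, every iteration satisfies*

$$\|f_t-\widehat f(\theta_t)\|\le\sqrt{\alpha\eta},\qquad \|D_t-\widehat D(\theta_t)\|\le\alpha .$$

*Proof.* We have $\|\widehat C^{-1/2}\phi_x\|\le\sqrt{2/\lambda}$. Condition on the history up to the opening of an epoch, which fixes $\rho$ and $\mathcal D$ for that epoch. Reveal the draws one at a time, and set all later increments to zero if the epoch ends early.

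Within the epoch, $f_t-\widehat f(\theta_t)$ is a partial sum of martingale differences. By Lemma F.1, the first $mq$ differences have norm at most $6\rho\sqrt{2/\lambda}/(mq)$. There are at most $mq$ others, each of norm at most $2G\eta\sqrt{2/\lambda}/m$. The squares of these bounds sum to at most

$$\frac8\lambda\Big(\frac{9\rho^2}{mq}+\frac{qG^2\eta^2}m\Big)\le\frac8{cL}\Big(\frac{9\rho^2}{Gq^2}+G\eta^2\Big)\le\frac{80\alpha\eta}{cL}.$$

Here we used $Gq^2\ge\rho^2K/\alpha^2$ and $G\eta\le\alpha$.

For $D_t-\widehat D(\theta_t)$, use the Frobenius norm. The corresponding bounds are $2G\sqrt{2/\lambda}/(mq)$ and $2K\eta\sqrt{2/\lambda}/m$. Since $K\eta=\alpha$ and $q^2\ge G/\alpha^2$, their squares sum to at most

$$\frac8\lambda\Big(\frac{G^2}{mq}+\frac{q\alpha^2}m\Big)\le\frac8{cL}\Big(\frac G{q^2}+\frac{\alpha^2}G\Big)\le\frac{16\alpha^2}{cL}.$$

By Lemma F.2(c), the claim fails in this epoch with conditional probability at most $4e^{-cL/160}$. There are at most $2K_{\bar\rho}/\alpha^2$ epochs, so a union bound proves the lemma for large $c$. ∎

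**Bounding the progress of one step.**

**Lemma E.4.** *Let $h=h(f,D)$ and $W=W(f,D)$, with $\eta=\alpha/K$.*

*(a) $W=\eta\|D^\top(f+Dh)\|+\frac12\|Dh\|^2$.*

*(b) Suppose $\|D\|\le2G$, $\|\tilde f\|\le3$, $\|\tilde f-f\|\le\alpha/G+\sqrt{\alpha\eta}$ and $\|z\|\le3\alpha\eta$. Then*

$$\tfrac12\|\tilde f\|^2-\tfrac12\|\tilde f+Dh+z\|^2\ge\tfrac12W-18\alpha\eta .$$

*Proof.* The optimality conditions give $D^\top(f+Dh)=-\mu h$, with $\mu\ge0$ and $\mu(\|h\|-\eta)=0$. Therefore

$$W=-(f+Dh)^\top Dh+\tfrac12\|Dh\|^2=\eta\mu\|h\|+\tfrac12\|Dh\|^2,$$

which is (a).

For (b), put $v=Dh$. Then $\|v\|\le2G\eta\le1$, and (a) gives $\|v\|\le\sqrt{2W}$. The left side of (b) equals

$$W-(\tilde f-f)^\top v-(\tilde f+v+z/2)^\top z .$$

The second term has absolute value at most $2\alpha\eta+\sqrt{2\alpha\eta W}\le3\alpha\eta+W/2$. The third has absolute value at most $5\|z\|\le15\alpha\eta$. ∎

## F Other Supporting Lemmas

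**Constant bounds and Lipschitz continuity.**

**Lemma F.1.** *Let $\rho\ge1$. On $\mathbb B_\rho$, we have $|\delta_x|\le3\rho$ and $\|\nabla\delta_x\|\le G_\rho$, and $\nabla\delta_x$ is $K_\rho$-Lipschitz. Likewise, $\|F\|\le3\rho$, $\|F'\|\le G_\rho$, and $F'$ is $K_\rho$-Lipschitz. Finally, $J(0)\le1/2$.*

*Proof.* We have $|\delta_x|\le1+2\rho\le3\rho$. For a general smooth policy,

$$\nabla\overline V_s=\sum_a\pi_\theta(a|s)\phi_{s,a}+\sum_a(\phi_{s,a}^\top\theta)\nabla\pi_\theta(a|s).$$

On $\mathbb B_\rho$, this has norm at most $1+|\mathcal A|k_1\rho$ and Lipschitz constant at most $|\mathcal A|(2k_1+k_2\rho)$. The bounds on $\nabla\delta_x$ follow.

For softmax, fix a unit vector $u$ and put $Q_a=\phi_{s,a}^\top\theta$ and $v_a=\phi_{s,a}^\top u\in[-1,1]$. With moments taken over $a\sim\pi_\theta(\cdot|s)$,

$$\partial_u\overline V_s=\mathbb Ev+\sigma\mathbb E[(Q-\mathbb EQ)v],\qquad \partial_u^2\overline V_s=2\sigma\operatorname{Var}v+\sigma^2\mathbb E[(Q-\mathbb EQ)(v-\mathbb Ev)^2].$$

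Now $\sigma(Q_a-\mathbb EQ)=\log\pi_\theta(a|s)-\mathbb E\log\pi_\theta$. Its mean absolute value is at most twice the entropy, hence at most $2\log|\mathcal A|$. Thus

$$\|\nabla\overline V_s\|\le1+2\log|\mathcal A|,\qquad \|\nabla^2\overline V_s\|\le\sigma(2+8\log|\mathcal A|),$$

which gives the bounds in this case.

For any unit vector $u$ and scalar function $y$, Cauchy–Schwarz gives $|\mathbb E[u^\top C^{-1/2}\phi_x\,y(x)]|\le\sup|y|$. Apply this to $y=\delta_x(\theta)$, $y=v^\top\nabla\delta_x(\theta)$ and $y=v^\top(\nabla\delta_x(\theta)-\nabla\delta_x(\theta'))$, for unit vectors $v$. This proves the bounds on $F$ and $F'$. Applying it to $y=\delta_x(0)=r$ gives $\|F(0)\|\le1$. ∎

**Concentration inequalities.**

**Lemma F.2.** *The following published results are used above.*

*(a) (Matrix Chernoff; Tropp, 2012.) Let $X_1,\dots,X_N$ be independent $d\times d$ matrices with $0\preceq X_i\preceq\lambda^{-1}I$ and $\mathbb EX_i=I$. For $w\in(0,1)$,*

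$$\mathbb P\Big(\Big\|\frac1N\sum_iX_i-I\Big\|>w\Big)\le2d\,e^{-N\lambda w^2/3}.$$

*(b) (Bercu and Touati, 2008, Theorem 2.1.) Let $X_1,\dots,X_N$ be independent, centered, square-integrable real random variables. For $w,V>0$,*

$$\mathbb P\Big(\Big|\sum_iX_i\Big|\ge w,\ \sum_i(X_i^2+\mathbb EX_i^2)\le V\Big)\le2e^{-w^2/(2V)}.$$

*(c) (Pinelis, 1994, Theorem 3.5.) Let $X_i$ be martingale differences in a Euclidean space, with $\|X_i\|\le c_i$ for constants satisfying $\sum_ic_i^2\le V$. For $w>0$,*

$$\mathbb P\Big(\max_j\Big\|\sum_{i\le j}X_i\Big\|\ge w\Big)\le2e^{-w^2/(2V)}.$$
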